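\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{\Large\bf Hardness of Finding Quadratic Control Lyapunov Functions\\ for Bilinear Systems with Two Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tibken, Lehn and Hofer reduced the search for a quadratic control Lyapunov function to a short flow diagram, for two dimensional bilinear systems with one input and a controllable linear part. We ask how far such a procedure can be extended when the dimension is arbitrary. For every fixed number $m\ge2$ of inputs, deciding whether a quadratic control Lyapunov function exists is shown to be complete for the existential theory of the reals, although a given rational candidate can be tested in polynomial time. If the linear part is required to be controllable, the problem is still strongly NP-hard. Both results hold for systems whose bilinear terms are skew-symmetric and which are globally stabilized by a known linear feedback. Two families of examples with two inputs, a stabilizable linear part and dimension $O(d^8)$ give unconditional lower bounds. In the first, quadratic control Lyapunov functions exist, but all have condition number above $2^{2^{d-2}}$. In the second, they form at least $2^{d-1}$ connected components.
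\end{abstract}

\section{Introduction}

We study bilinear systems (BLS)
\begin{equation}\label{sys}
\dot x=Ax+\sum_{i=1}^m(N_ix+b_i)u_i,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with linear part $\{A,B\}$, $B=(b_1,\dots,b_m)$. For $P=P^T>0$, the function $V(x)=x^TPx$ is a control Lyapunov function (CLF) if at every $x\ne0$ some input makes $\dot V$ negative. This means that
\begin{equation}\label{clf}
x^TPAx<0\quad\text{for all }x\ne0\text{ with }(N_ix+b_i)^TPx=0,\ i=1,\dots,m.
\end{equation}
We call such a matrix $P$ \emph{admissible}. It is the starting point for the controller designs of Artstein and Sontag \cite{artstein,sontag} and of Gutman \cite{gutman}. Tibken, Lehn and Hofer \cite{tlh} observed that (\ref{clf}) is difficult both to verify and to satisfy. For $n=2$, $m=1$ and a controllable linear part they gave a flow diagram, that is, a short sequence of algebraic tests from which $P$ is read off.

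For fixed $n$ and $m$, quantifier elimination always supplies a finite list of tests. The question is whether an efficient procedure exists when $n$ grows and $m$ stays small. We prove that two inputs already rule this out, unless ${\rm P}=\exists\R$. Here $\exists\R\supseteq{\rm NP}$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. For rational data and every fixed $m\ge2$, the existence of an admissible $P$ is $\exists\R$-complete. Under the controllability assumption of \cite{tlh} it remains strongly NP-hard, i.e., NP-hard with all numerators and denominators bounded by a polynomial in $n$. Verifying a given rational $P$ takes only polynomial time for fixed $m$.

It is convenient to use the abbreviations
\[
Q=P^{-1},\quad p=Px,\quad F=A^T,\quad S_i=N_i^T,
\]
\[
Y(p)=p^TQFp,\quad q_i(p)=p^TQS_ip,\quad l_i(p)=b_i^Tp .
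\]
Then $\frac12\dot V=Y+\sum_iu_i(q_i+l_i)$, and with $q=(q_i)$, $l=(l_i)$ condition (\ref{clf}) becomes
\begin{equation}\label{design}
Y(p)<0\quad\text{on}\quad M=\{p\ne0\mid q(p)+l(p)=0\}.
\end{equation}
Hyperplanes always contain the origin. Norms are Euclidean, and $\cond$ denotes the ratio of the largest to the smallest eigenvalue.

Section \ref{nec} shows that a double unstable eigenvalue and a quaternionic choice of $N_1,N_2$ fix the structure of $Q$ up to a term of rank one. This leads to a list of Lyapunov inequalities, one of which may fail in one unknown direction. Section \ref{suf} gives a converse, and Section \ref{quad} imposes arbitrary strict homogeneous quadratic inequalities on that direction. The main theorem is derived in Section \ref{flow}. Two examples and the conclusions, with a comparison to earlier work, follow.

\section{Necessary Conditions}\label{nec}

We use the following observation repeatedly. If $l(p)\ne0$ and $q(p)=c\,l(p)$ with $c\ne0$, then $-p/c\in M$. For admissible $P$ we therefore have
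\begin{equation}\label{line}
Y(p)>0,\quad l(p)\ne0,\quad q(p)\in\R\,l(p)\qquad\Longrightarrow\qquad q(p)=0 .
\end{equation}
For comparison, let $m=1$, $b_1\neq0$, and let $A$ have an eigenvalue with positive real part. Then $Y>0$ on a nonempty open set, and (\ref{line}) forces $q_1\equiv0$. Thus (\ref{design}) says that $QS_1+S_1^TQ=0$ and that $Y$ is negative definite on $\ker l_1$, which is a convex condition on $Q$.

From now on let $m=2$. Assume that
\begin{equation}\label{double}
b_1,b_2\text{ are linearly independent},\qquad Fb_i=\mu b_i\quad(i=1,2),\qquad\mu>0,
\end{equation}
and let $P$ be admissible. For all pairs $(v,w)$ near $(b_1,b_2)$, the form $Y$ is positive definite and $l$ is injective on the plane spanned by $v$ and $w$. The odd function $q_1l_2-q_2l_1$ has a zero $p\ne0$ in this plane, and (\ref{line}) gives $q(p)=0$. Hence the resultant of the two binary forms $q_i(\xi v+\zeta w)$ vanishes for an open set of pairs $(v,w)$. As it is a polynomial in $(v,w)$, it vanishes identically. There are two cases.
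\begin{enumerate}
\item The forms $q_1,q_2$ are linearly independent. Choose a basis whose first vector $v$ has $q_1(v)q_2(v)\ne0$. The resultant of $q_1,q_2$ with respect to the first coordinate is zero, so they have a nonconstant common factor in $\R[p]$. Since they are not proportional, this factor is a linear form.
\item The forms are dependent. After a linear change of the inputs, which preserves (\ref{double}), we have $q_2\equiv0$. The hyperplane $\ker l_2$ contains a nonzero point of the span of $b_1,b_2$. Near this point $Y>0$ and $l_1\ne0$. By (\ref{line}), $q_1$ vanishes on an open subset of $\ker l_2$, hence on all of it.
\end{enumerate}
In both cases $q_1$ and $q_2$ vanish on a common hyperplane $H=\{p\mid\ell^Tp=0\}$.

Now split $p=(p^0,p^1,p^2,p^3)$ into four parts of equal length and choose
\begin{equation}\label{quat}
S_1p=(-p^1,p^0,-p^3,p^2),\qquad S_2p=(-p^2,p^3,p^0,-p^1).
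\end{equation}
Put $S_3=S_1S_2$, so that $S_3p=(-p^3,-p^2,p^1,p^0)$. These are the multiplications by the three quaternion units. They are orthogonal and skew-symmetric, and they anticommute.

Let $S$ be one of $S_1$, $S_2$, $(S_1+S_2)/\sqrt2$. Then $S^2=-I$, so the form $p^TQSp$ changes its sign when $p$ is replaced by $Sp$. It therefore vanishes on $H$ and on $S^{-1}H$. These hyperplanes differ because $S$ has no real eigenvalue. Consequently
\[
p^TQSp=\gamma_S\,(\ell^Tp)(\ell^TSp)
\]
for a constant $\gamma_S$. The left side is linear in $S$, and $\ell^TS_1$, $\ell^TS_2$ are independent. Thus the three constants have a common value $\gamma$. For $Q_0=Q-\gamma\ell\ell^T$ the matrices $Q_0S_1$ and $Q_0S_2$ are skew-symmetric, which gives $S_i^TQ_0S_i=Q_0$ for $i=1,2,3$.

A quadratic form that is invariant under $S_i$ is constant on each circle $\{\cos\phi\;p+\sin\phi\;S_ip\}$, and every linear form has a zero on such a circle. We call this the \emph{circle argument}. Since the forms $Q_0$ and $Q$ agree on $H$, it shows that every value of $p^TQ_0p$ on the unit sphere is also a value of $p^TQp$ there. We have obtained the following.

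\begin{lemma}\label{rigid}
Under (\ref{double}) and (\ref{quat}), the inverse of every admissible $P$ has the form $Q=Q_0+\gamma\ell\ell^T$ with $\ell\ne0$, $Q_0>0$, $S_i^TQ_0S_i=Q_0$ for $i=1,2,3$, and $\cond Q_0\le\cond P$.
\end{lemma}

It remains to choose $A$ and $b_1,b_2$. Let $R_0,\dots,R_E$ be real $D\times D$ matrices, $E\ge1$, and put $\rho=\max(1,\|R_0\|,\dots,\|R_E\|)$. On vectors $z=(z_0,\dots,z_{2E+1})$ with blocks $z_v\in\R^D$ define the nilpotent maps
\begin{align*}
T_0z&=(0,\dots,0,R_0z_0,R_1z_1,\dots,R_Ez_E),\\
T_3z&=(0,\dots,0,0,R_1z_1,\dots,R_Ez_E),\\
T_1z=T_2z&=(z_1,\dots,z_{2E+1},0).
\end{align*}
Here $R_kz_k$ stands in block $E+1+k$. Write $p^\nu=(s_\nu,y^\nu)$, with $s_\nu$ scalar and $y^\nu$ of the same format as $z$. Thus $n=4+8(E+1)D$. Set $F=\diag(F_0,F_1,F_2,F_3)$ and
\begin{equation}\label{class}
\begin{gathered}
F_\nu=\diag\bigl(\mu_\nu,\,(T_\nu-I)(T_\nu+I)^{-1}\bigr),\qquad l_1=s_2,\quad l_2=-s_1,\\
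\mu_0=\mu_3=-1,\qquad \mu_1=\mu_2=\mu=\tfrac1{128}.
\end{gathered}
\end{equation}
Together with (\ref{quat}) this defines a BLS $\Sigma(R_0,\dots,R_E)$ that satisfies (\ref{double}). The Cayley transform is used because, for symmetric $G$ and $y=(T+I)z$,
\begin{equation}\label{cayley}
y^TG(T-I)(T+I)^{-1}y=(Tz)^TG(Tz)-z^TGz .
\end{equation}

Let $P$ be admissible for this system. Let $\hat Q$ be the restriction of the form $Q_0$ to $\mathcal Y=\{s_0=s_1=s_2=s_3=0\}$. By invariance its four diagonal blocks are equal. Denote the $D\times D$ diagonal blocks of this common block by $G_0,\dots,G_{2E+1}$. With $T=\diag(T_0,\dots,T_3)$ and $z=(z^0,\dots,z^3)\in\mathcal Y$ put
\[
\psi(z)=(Tz)^T\hat Q(Tz)-z^T\hat Qz .
\]
If $z\ne0$ and $p=(T+I)z$ lies in $H$, then $p\in M$, and $\psi(z)=p^TQ_0Fp=Y(p)<0$. We apply this on the three subspaces
\[
\mathcal Z_a=\{z^0=z^3=0\},\qquad
\mathcal Z_b=\{z^1=z^2=0,\ z^0_0=z^3_0=0\},
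\]
\[
\mathcal Z_c=\{\text{all blocks except }z^0_0\text{ vanish}\}.
\]
The spaces $\mathcal Z_a$ and $\mathcal Z_b$ are invariant under $S_3$, and $TS_3z=S_3Tz$ on each of them. By the circle argument $\psi$ is negative definite on both. On $\mathcal Z_c$ it is negative definite at least on a hyperplane. Vectors with a single nonzero block now give
\begin{equation}\label{chain}
G_{v-1}<G_v\quad(1\le v\le2E+1),\qquad R_k^TG_{E+1+k}R_k<G_k\quad(0\le k\le E),
\end{equation}
where the inequality for $k=0$ holds on a hyperplane. The matrix $\Gamma=G_E$ satisfies $G_k\le\Gamma\le G_{E+1+k}$ and is a principal submatrix of $Q_0$. This proves the necessary condition.

\begin{lemma}\label{necessary}
If $P$ is admissible for $\Sigma(R_0,\dots,R_E)$, then $\Gamma=G_E>0$ satisfies $\cond\Gamma\le\cond P$ and
\begin{equation}\label{lyap}
R_k^T\Gamma R_k<\Gamma\quad(1\le k\le E),\qquad R_0^T\Gamma R_0<\Gamma\ \text{ on some hyperplane.}
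\end{equation}
\end{lemma}

\section{Sufficient Conditions}\label{suf}

We now show that the term of rank one can compensate for the exceptional direction in (\ref{lyap}). Suppose that $\Gamma$, $a\in\R^D$ and $0<\delta\le1$ satisfy
\begin{equation}\label{margin}
\begin{gathered}
\delta I\le\Gamma\le2I,\qquad aa^T\le\Gamma,\\
R_k^T\Gamma R_k\le\Gamma-\delta I\quad(1\le k\le E),\qquad R_0^T\Gamma R_0\le\Gamma+3aa^T-\delta I .
\end{gathered}
\end{equation}
Put $\varepsilon=\delta/(32(E+1))$ and $\tau=\varepsilon\delta$. Let $G$ be block diagonal with the blocks
\[
G_0=\Gamma-\tfrac14aa^T,\qquad G_v=(1+v\varepsilon)\Gamma\quad(1\le v\le 2E+1).
\]
Define the linear forms $\lambda_\nu=s_\nu+a^Ty^\nu_0$ and choose
\begin{equation}\label{Q}
Q=Q_0+8\ell\ell^T,\qquad Q_0=I_4\otimes\diag(8,G),\qquad\ell^Tp=\lambda_0 .
\end{equation}
Then $0<Q\le32I$, $q_1=-8\lambda_0\lambda_1$ and $q_2=-8\lambda_0\lambda_2$. Under the linear feedback $u_1=-\lambda_2/4$, $u_2=\lambda_1/4$ the cubic terms cancel, and
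\[
\tfrac12\dot V=Y-\tfrac14(s_1\lambda_1+s_2\lambda_2).
\]
Substitute $y^\nu=(T_\nu+I)z^\nu$ and write $\xi^\nu_v=a^Tz^\nu_v$. We have $\lambda_0=s_0+\xi^0_0$ and $\ell^TFp=-\lambda_0$, while $\lambda_\nu=s_\nu+\xi^\nu_0+\xi^\nu_1$ for $\nu=1,2$. By (\ref{cayley}),
\[
Y=\sum_{\nu=0}^3(8\mu_\nu s_\nu^2+\psi_\nu)-8\lambda_0^2,\qquad
\psi_\nu=(T_\nu z^\nu)^TG(T_\nu z^\nu)-(z^\nu)^TGz^\nu .
\]
Since $R_k^T\Gamma R_k\le8I$, we have $R_k^TG_{E+1+k}R_k\le R_k^T\Gamma R_k+\frac\delta2I$ for all $k$. Moreover $G_0\ge\frac12\Gamma+\frac14aa^T$ and $G_1-G_0=\varepsilon\Gamma+\frac14aa^T$. Hence
\begin{gather*}
\psi_0\le-\tau|z^0|^2+\tfrac{13}4(\xi_0^0)^2,\qquad\psi_3\le-\tau|z^3|^2,\\
\psi_\nu\le-\tau|z^\nu|^2-\tfrac14(\xi_0^\nu)^2-\tfrac14(\xi_1^\nu)^2\quad(\nu=1,2).
\end{gather*}
The scalar terms for $\nu=0$ and for $\nu=1,2$ are estimated by completing squares:
\begin{gather*}
-8s^2-8(s+\xi_0)^2+\tfrac{13}4\xi_0^2\le-s^2,\\
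\tfrac1{16}s^2-\tfrac14(\xi_0^2+\xi_1^2)-\tfrac14s(s+\xi_0+\xi_1)\le-\tfrac1{16}s^2 .
\end{gather*}
Altogether $\frac12\dot V\le-\frac1{16}\sum s_\nu^2-\tau|z|^2$. On $M$ the left side equals $Y$. Since $|y|\le(1+\rho)|z|$, we arrive at the following statement.

\begin{lemma}\label{sufficient}
Under (\ref{margin}), the inverse of the matrix (\ref{Q}) is admissible for $\Sigma(R_0,\dots,R_E)$. More precisely, $\|Q\|\le32$ and $Y(p)\le-\tau(1+\rho)^{-2}|p|^2$ on $M$.
\end{lemma}

\section{Quadratic Inequalities}\label{quad}

Let $f_j(\beta)=\beta^TK_j\beta$, $K_j=K_j^T$, $j=1,\dots,r$, be nonzero quadratic forms with integer coefficients in $d\ge2$ variables. We choose the $R_k$ so that (\ref{lyap}) expresses the solvability of $f_1>0,\dots,f_r>0$.

Let $\kappa$ be four times the largest sum of the absolute values of the coefficients of an $f_j$. Put
\[
c_j=\tr K_j+(d-\tfrac34)\kappa,\qquad C_j=\frac{K_j+\kappa I}{c_j},\qquad
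\varphi(\beta)=\min_j\frac{3f_j(\beta)}{4c_j}.
\]
Then $c_j\ge\kappa$ is an integer, $C_j>0$ and $\tr C_j>1$. For unit vectors $\beta$ we have $|\varphi(\beta)|<1$, and a direct computation gives
\begin{equation}\label{trace}
\max_j\tr(C_jX_\beta)=1-\varphi(\beta),\qquad X_\beta:=I-\tfrac34\beta\beta^T .
\end{equation}

The integer matrix $2(K_j+\kappa I)$ is diagonally dominant. It is thus a sum of $O(\kappa d)$ terms $vv^T$, where each $v$ is a coordinate vector or the sum or difference of two. Repeating each vector $v/(2c_j)$ exactly $2c_j$ times writes $C_j$ as a sum of $O(\kappa^2d^2)$ terms $\tilde v\tilde v^T$ with rational $\tilde v$. For a symmetric matrix $W$ of order $2d+1$, with diagonal blocks $X,Z,w$ of orders $d,d,1$, we obtain
\begin{equation}\label{Phi}
\Phi_j(W):=\diag\bigl(0,(\tr(C_jX)+w)I_d,0\bigr)=\sum_{i=1}^hL_{ji}^TWL_{ji}.
\end{equation}
The $L_{ji}$ are the products $v'e^T$, where $v'$ runs through the vectors $(\tilde v,0,0)$ and $(0,0,1)$, and $e$ through the coordinate vectors of the second block. Zero matrices are added so that $h=O(\kappa^2d^3)$ is a power of two independent of $j$.

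Let $D=(h+1)(2d+1)$, and write vectors of $\R^D$ as $\zeta=(\zeta_0,\dots,\zeta_h)$ with $\zeta_i\in\R^{2d+1}$. The list $R_0,\dots,R_E$ consists of the following maps.
\begin{enumerate}
\item[(a)] $R_0$ moves the first $d$ coordinates of $\zeta_0$ to the next $d$ positions and sets everything else to zero. Further, $R_1=\frac12R_0$.
\item[(b)] For $i=1,\dots,h$, the map $\zeta\mapsto(\zeta_i,0,\dots,0)$.
\item[(c)] For each $j$ and each row $\sigma$ of the Sylvester--Hadamard matrix of order $h$, the map $\zeta\mapsto(0,\sigma_1L_{j1}\zeta_0,\dots,\sigma_hL_{jh}\zeta_0)$.
\end{enumerate}
Call the resulting BLS $\Sigma_f$. It has $\rho\le\sqrt h$ and $n=O(r\kappa^4d^7)$. Its entries have numerators and denominators of size $O(\kappa d)$, and it can be written down in time polynomial in $r,\kappa,d$.

Suppose that $\Gamma>0$ satisfies (\ref{lyap}). For later use we allow the right sides to be $\theta\Gamma$ with $\theta\ge1$. Let $W=W_0,W_1,\dots,W_h$ be the diagonal blocks of $\Gamma$. From (b) we get $W<\theta W_i$. Averaging (c) over $\sigma$ removes the mixed terms and gives $\sum_iL_{ji}^TW_iL_{ji}<\theta W$. Hence $\Phi_j(W)<\theta^2W$, and so
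\[
(t+w)I<\theta^2Z,\qquad t:=\max_j\tr(C_jX).
\]
By (a), $Z<4\theta X$, and $Z<\theta X$ on a hyperplane of $\R^d$. The smallest eigenvalue of $\theta^3X$ therefore exceeds $(t+w)/4$, and all others exceed $t+w$. If $\beta$ is a unit eigenvector for the smallest one, then $\theta^3X>(t+w)X_\beta$. Taking traces with $C_j$ and using (\ref{trace}) yields
\begin{equation}\label{theta}
\varphi(\beta)>1-\theta^3\frac{t}{t+w}>1-\theta^3 .
\end{equation}
For $\theta=1$ we get $\varphi(\beta)>w/(t+w)>1/\cond\Gamma$, because $w$ and $Z$ are principal submatrices of $\Gamma$. In this case the smallest eigenvalue of $X$ is simple, since it is at most $t/\tr C_j<t$.

Conversely, let $|\beta|=1$ and $\varphi=\varphi(\beta)>0$. Choose $a=(\beta/2,0,\dots,0)$ and
\begin{equation}\label{Gamma}
W=\diag\bigl(X_\beta,(1-\tfrac\varphi4)I_d,\tfrac\varphi4\bigr),\qquad
\Gamma=\diag\bigl(W,(1+\tfrac\varphi4)W,\dots,(1+\tfrac\varphi4)W\bigr).
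\end{equation}
Then $\frac\varphi4I\le\Gamma\le2I$ and $aa^T\le\Gamma$. Each $R_k^T\Gamma R_k$ vanishes outside one diagonal block. In that block the margin available in (\ref{margin}) is $\varphi/4$ for $R_0$, at least $\varphi/16$ for $R_1$, and at least $\varphi^2/16$ for (b). For (c) it is at least
\[
(1-\tfrac\varphi4)-(1+\tfrac\varphi4)(1-\varphi+\tfrac\varphi4)\ge\tfrac\varphi4 .
\]
So (\ref{margin}) holds with $\delta=\varphi^2/16$. With Lemmas \ref{necessary} and \ref{sufficient} this establishes the reduction.

\begin{theorem}\label{reduction}
The two-input system $\Sigma_f$ has a quadratic CLF if and only if the inequalities $f_1(\beta)>0,\dots,f_r(\beta)>0$ have a common solution. For every admissible $P$ there is a unit vector $\beta$ with $f_j(\beta)>1/\cond P$ for all $j$.
\end{theorem}

\section{Limits of a Flow Diagram}\label{flow}

We first bound the complexity from above. Grigoriev and Pasechnik \cite[Theorem 1.2, Corollary 1.6]{gp} consider a polynomial of degree $g$ composed with $k$ polynomials of degree at most two in $n$ variables. They decide whether it has a real zero with $(gn)^{O(k)}$ operations in the ordered ring of the coefficients. For integer data, bit lengths grow by at most a factor of the same order. A matrix $Q>0$ violates (\ref{design}) exactly when
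\[
\sum_{i=1}^m(q_i+l_i)^2+(Y-\xi^2)^2+(|p|^2\zeta^2-1)^2=0
\]
has a solution with $p\in\R^n$ and $\xi,\zeta\in\R$. Here $g=4$ and $k=m+3$, so for fixed $m$ a candidate is tested with polynomially many operations. A problem belongs to $\exists\R$ if its positive instances have real certificates that a real random access machine verifies in polynomial time \cite{ehm}. Thus our problem belongs to $\exists\R$.

For the lower bound we use the theorem of Mn\"ev and Shor \cite{mnev,shor}, see also \cite{matousek}. Given signs $\chi_{ijk}=\pm1$ for all $i<j<k$, it is $\exists\R$-complete to decide whether there are points $(\xi_i,\zeta_i)$ in the plane with
\[
\chi_{ijk}\bigl[(\xi_j-\xi_i)(\zeta_k-\zeta_i)-(\xi_k-\xi_i)(\zeta_j-\zeta_i)\bigr]>0\quad\text{for all }i<j<k.
\]
The left sides are quadratic forms with $\kappa=24$. Theorem \ref{reduction} therefore gives $\exists\R$-hardness for $m=2$.

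\medskip
The linear part of $\Sigma_f$ is not controllable. To meet the assumption of \cite{tlh} we perturb $A$, and for this we need instances with a gap. The set splitting problem asks for a two-colouring of $\{1,\dots,d\}$ under which none of some given triples is monochromatic. Indices in a triple may repeat. The problem is NP-complete \cite[SP4]{gj}. Take the forms
\[
2\beta_i^2-\beta_j^2\quad(i\ne j),\qquad-(\beta_i\beta_j+\beta_j\beta_k+\beta_i\beta_k)\quad\text{for each triple }(i,j,k).
\]
A valid colouring gives a unit vector with entries $\pm d^{-1/2}$ at which all forms equal $1/d$. Conversely, suppose all forms exceed $-1/(2d)$ at a unit vector. Comparison with its largest entry gives $\beta_i^2>1/(4d)$ for all $i$. A triple with equal signs would then give a value below $-3/(4d)$, so the signs are a valid colouring. As $\kappa=12$ and all $c_j\le12d$, we have
\begin{equation}\label{gap}
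\max_{|\beta|=1}\varphi\ge\frac1{16d^2}\ \text{ if a colouring exists},\qquad
\max_{|\beta|=1}\varphi\le-\frac1{32d^2}\ \text{ otherwise}.
\end{equation}
Append to the list (a)--(c) all $D^2$ matrices whose only nonzero entry is $1/(16d)$, and finally $R_E=\frac12I$. If a colouring exists, the matrix (\ref{Gamma}) satisfies $\Gamma\ge I/(64d^2)$. Hence $R^T\Gamma R\le\frac12\Gamma$ for each new matrix $R$, and (\ref{margin}) remains true.

Number the coordinate vectors of $\mathcal Y$ as $e_1,\dots,e_{n-4}$, with $e_{n-4}$ in the block $y^3_0$. Let $e_{n-3},e_{n-2}$ be the coordinate vectors of $s_0,s_3$. Define
\[
F_ce_i=e_{i+1}\quad(i<n-2),\qquad F_ce_{n-2}=b_1,\qquad F_cb_i=\mu b_i\quad(i=1,2),
\]
so that $\|F_c\|\le2$, and replace $F$ by
\[
F(\eta)=(1-\eta)F+\eta F_c .
\]
No eigenvector of $F_c$ has $s_1=s_2=0$, so $\{F_c^T,B\}$ is controllable by the Hautus test. Some maximal minor of the controllability matrix of $\{F(\eta)^T,B\}$ is thus a nonzero polynomial in $\eta$, of degree less than $n^2$. For any integer $n_0\ge2$, one of the values $\eta=1/n_0,\dots,1/(n_0+n^2)$ gives a controllable pair, and rank computations find it. Below, ``small $\eta$'' means $0\le\eta\le1/n_0$, where $n_0$ is a sufficiently large fixed polynomial in $n$. Such a polynomial exists because $d,D,E,\rho$ and, when a colouring exists, $1/\tau$ are polynomially bounded in $n$.

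Suppose a colouring exists, and take $Q$ from Lemma \ref{sufficient}. The set $M$ does not depend on $\eta$, and on it
\[
p^TQF(\eta)p\le\bigl(-(1-\eta)\tau(1+\rho)^{-2}+64\eta\bigr)|p|^2 .
\]
So $Q^{-1}$ stays admissible for small $\eta$.

Conversely, let $P$ be admissible for the perturbed system. Lemma \ref{rigid} applies, since (\ref{double}) is preserved. Scale $P$ so that $\|\hat Q\|=1$. If $z$ lies in $\mathcal Z_a$, $\mathcal Z_b$ or $\mathcal Z_c$, then $p=(T+I)z$ has $y^3_0=0$. Therefore $F_cp\in\mathcal Y$ and $|p^TQ_0F_cp|\le|p|^2$. If in addition $0\ne p\in H$, condition (\ref{design}) gives
\[
\psi(z)<\omega|z|^2,\qquad\omega=2\eta(1+\rho)^2 .
\]
The circle argument, applied to $\psi-\omega|z|^2$, yields (\ref{chain}) with $\omega I$ added to each right side. Summing along the chain, we see that $\Gamma=G_E$ satisfies (\ref{lyap}) with the right sides
\[
\Gamma+\omega'I,\qquad\omega'=(E+1)(1+\rho^2)\omega .
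\]
To turn this into a relative error, let $g$ be the largest diagonal entry of $\Gamma$. The choice $R_E=\frac12I$ gives $G_v\le4\Gamma+(2E+5)\omega I$ for all $v$. Hence
\[
1\le\tr\hat Q\le n\bigl(4g+(2E+5)\omega\bigr),
\]
and $g\ge1/(8n)$ for small $\eta$. Next, average the inequalities of the $D$ appended matrices whose single entry lies in the row of $g$. This gives $gI/(256d^2D)<\Gamma+\omega'I$, so $\Gamma\ge I/(4096\,d^2Dn)$ for small $\eta$. Thus (\ref{theta}) applies with $\theta=1+4096\,d^2Dn\,\omega'$. For small $\eta$ it gives $\varphi(\beta)>-1/(32d^2)$, and by (\ref{gap}) a colouring exists.

\medskip
All these systems, with $\eta=0$ or $\eta$ small, are easy to stabilize. Take $u=-B^Tx$, and split $x$ into the parts $x_s\in\R^4$ and $x_y$ that correspond to the $s_\nu$ and the $y^\nu$. The equation for $x_s$ does not contain $x_y$. Since the $N_i$ are skew-symmetric,
\[
\tfrac12\tfrac{d}{dt}|x_s|^2\le-(1-\mu-3\eta)|x_s|^2 ,
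\]
so $x_s$ and $u$ decay exponentially. Let $\Lambda$ be the diagonal matrix on $\mathcal Y$ that weights block $v$ by $v+1$ for $\nu=1,2$. For $\nu=0,3$ let the weight be $2\rho^2$ if $v\le E$ and $1$ otherwise. By (\ref{cayley}), $y^T\Lambda Fy\le-(1+\rho)^{-2}|y|^2$ on $\mathcal Y$. Hence the diagonal block $A_y$ of $A$ is Hurwitz for small $\eta$. Finally
\[
|\dot x_y-A_yx_y|\le2|x_s|(|x_y|+1),
\]
and Gronwall's inequality gives global asymptotic stability.

For $m>2$ we add the states $\dot x_{n+i}=u_{2+i}$, $i=1,\dots,m-2$. The new coordinates of $p$ vanish on $M$, and (\ref{design}) reduces to the old condition on the leading $n\times n$ block of $Q$. Controllability and the stabilizing property of $u=-B^Tx$ are preserved. This completes the proof of the main result.

\begin{theorem}\label{main}
Fix $m\ge2$, and consider systems (\ref{sys}) with rational data and arbitrary dimension $n$.
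\begin{enumerate}
\item Whether a given rational $P$ is admissible can be decided in polynomial time.
\item Deciding whether an admissible $P$ exists is $\exists\R$-complete.
\item Restricted to controllable pairs $\{A,B\}$, the existence problem is strongly NP-hard.
\end{enumerate}
Both hardness statements hold for systems in which all $N_i$ are skew-symmetric, $B$ has rank $m$, and $u=-B^Tx$ is globally asymptotically stabilizing.
\end{theorem}

\section{Examples}

The following two families do not depend on any assumption from complexity theory. In both, $\kappa\le12$ and $r\le2d$. So $\Sigma_f$ has dimension $n=O(d^8)$, and its entries have numerators and denominators of size $O(d)$.

For the first family take the forms
\[
\beta_1^2-2\beta_1\beta_2,\qquad\beta_1\beta_i\quad(2\le i\le d),\qquad\beta_i^2-\beta_1\beta_{i+1}\quad(2\le i<d).
\]
They are all positive exactly when $\beta_1\ne0$ and the ratios $t_i=\beta_i/\beta_1$ satisfy $0<t_2<\frac12$ and $0<t_{i+1}<t_i^2$. Rational unit vectors with this property exist, so (\ref{Gamma}) and (\ref{Q}) give a rational admissible $P$. On the other hand, every unit solution has $\beta_1\beta_d\le t_d<2^{-2^{d-2}}$. By Theorem \ref{reduction}, every admissible $P$ has $\cond P>2^{2^{d-2}}$. If the numerators and denominators of $P$ have at most $L$ binary digits, then $\|P\|\le n2^L$ and $\det P\ge2^{-n^2L}$. Hence $\cond P\le\|P\|^n/\det P\le2^{3n^2L}$, which forces $L>2^{d-2}/(3n^2)$.

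For the second family take $f_i=\beta_i^2$, $i=1,\dots,d$. We claim that the matrix $\beta\beta^T$ extracted in Section \ref{quad} is a continuous function of the admissible matrix $P$. Normalize $|\ell|=1$ in Lemma \ref{rigid}. Then $\ell,S_1\ell,S_2\ell,S_3\ell$ are orthonormal, and
\[
\Xi:=3Q-\sum_{i=1}^3S_i^TQS_i=3\gamma\ell\ell^T-\gamma\sum_{i=1}^3(S_i\ell)(S_i\ell)^T .
\]
If $\Xi\ne0$, its eigenvalue of largest modulus is simple, and $3\gamma\ell\ell^T$ is the corresponding spectral component. In all cases $\|3\gamma\ell\ell^T\|=\|\Xi\|$. So $Q_0$ is determined by $P$ and depends continuously on it, and the same holds for its submatrices $\Gamma$ and $X$. The smallest eigenvalue of $X$ is simple, which proves the claim.

No $\beta_i$ vanishes, because $\varphi(\beta)>0$. The signs of $\beta_1\beta_2,\dots,\beta_1\beta_d$ are therefore constant on every connected set of admissible matrices. Each of the $2^{d-1}$ sign patterns occurs: for the matrix built from $\beta$ by (\ref{Gamma}) and (\ref{Q}), the extracted $X$ is a positive multiple of $X_\beta$. We summarize both examples.

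\begin{theorem}\label{examples}
For every $d\ge2$ there are two BLS with two inputs, a stabilizable linear part, dimension $n=O(d^8)$, and rational entries with numerators and denominators of size $O(d)$, which have the following properties.
\begin{enumerate}
\item The first has a rational admissible matrix, but every admissible matrix has condition number above $2^{2^{d-2}}$. Every rational one has a numerator or denominator with more than $2^{d-2}/(3n^2)$ binary digits.
\item For the second, the set of admissible matrices has at least $2^{d-1}$ connected components.
\end{enumerate}
\end{theorem}

By the first statement, no algorithm that writes out $P$ as a matrix of binary fractions runs in polynomial time. By the second, a case distinction that describes \emph{all} admissible matrices, each case by linear matrix inequalities in $P$ or in $P^{-1}$, needs at least $2^{d-1}$ cases. Auxiliary variables do not change this.

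\section{Conclusions}

The flow diagram of \cite{tlh} has no polynomial time extension to two inputs and arbitrary dimension unless ${\rm P}={\rm NP}$, even if only a yes or no answer is wanted. Of the two difficulties named there, verifying (\ref{clf}) is easy for fixed $m$, while satisfying it is as hard as solving general polynomial systems over the reals. The difficulty comes from insisting on a quadratic $V$, since a stabilizing feedback is known for all our systems.

The closest later work is that of Hanna, Hoischen, Hirche and Lederer \cite{hanna} on homogeneous BLS. They relate quadratic CLFs to stabilization by constant inputs, for one input and, under an exactness assumption on a semidefinite relaxation, for several inputs. They point to the NP-hardness of general quadratic programs and of bilinear matrix inequalities \cite{toker}. Those results do not give hardness of (\ref{clf}) with a fixed number of inputs, and we know of no earlier result that does. Static output feedback stabilization of linear systems was recently shown to be NP-hard \cite{lofberg,acnt} and $\exists\R$-complete, also with two inputs \cite{liu}. That problem restricts what the controller may measure. Here the whole state is available, and for $N_i=0$ the problem is convex.

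Several of our tools are known. Part 1 of Theorem \ref{main} is a direct application of \cite{gp}. Packing a list of matrices into a few block matrices is a familiar device, used for instance in \cite{bt}. Averaging over Hadamard signs is standard, and the repeated squaring in the first example follows Khachiyan's well known example from semidefinite programming. The new steps are Lemma \ref{rigid} and the use of its term of rank one to carry the unknowns of a system of quadratic inequalities.

Some restrictions remain. The $\exists\R$-hardness and Theorem \ref{examples} are proved for linear parts that are stabilizable but not controllable. For controllable ones we have proved only strong NP-hardness. Our systems also have a double unstable eigenvalue and special matrices $N_i$, so the results concern the worst case and not generic systems.

\end{document}
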